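# Sensitivity Approximation of Arbitrary Order on Arbitrary Grids, with Sharp Error Bounds for a Class of Stiff ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how accurately the sensitivity matrix of a parameter-dependent ordinary differential equation (ODE) can be recovered from Jacobians evaluated along a precomputed trajectory. Eriksson, Kramer, Milinanni and Nyquist proved second-order convergence for a formula based on the Peano-Baker series, on quasi-uniform grids and with a constant that is exponential in the norm of the Jacobian. From the same data we construct, for every $r\ge1$, a method of order $r$ on arbitrary grids. We assume that the frozen-coefficient propagators have $r$ bounded derivatives in the freezing time, satisfy a parabolic smoothing estimate, and are reproduced by the data to accuracy $\delta\le h$. Here $h\le 1/(2r+1)$ is the largest relative time step. In dimension $n_x$ the error is then $\mathcal O\big(\min\{n_x,\log(1/h)\}(h^r+\delta)\big)$, with a constant that involves no norm of a Jacobian or Hessian. A matching lower bound, for uniform grids and the $\ell^1$ norm, holds for every method that uses these data. We verify the assumptions for smooth non-stiff problems and, along trajectories without fast layers, for singularly perturbed systems and non-expansive mass-action networks. For the networks, the error relative to an explicit response scale is bounded uniformly in the rate constants.

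**Keywords:** Sensitivity analysis, stiff ordinary differential equations, exponential integrators, error analysis

**MSC Classification:** 65L04, 65L05, 65L20, 65L70

## 1 Introduction

Parameter estimation, experimental design and uncertainty quantification all require knowing how the output of a model responds to its parameters. For a model

$$\dot x(t)=f(t,x(t),p),\qquad x(0)=x_0,\qquad t\in[0,T],\tag{1.1}$$

the local response is the *sensitivity matrix* $S(t)=\partial x(t)/\partial p$. The forward approach integrates $S$ together with $x$. The adjoint approach is efficient when only a few functionals of the solution are of interest.

Eriksson, Kramer, Milinanni and Nyquist [6] take a third route. They solve (1.1) first, with any solver, and then compute $S$ from the Jacobians of $f$ at the points returned by the solver. Their main theorem states that the resulting *Peano-Baker series (PBS) formula* has error $\mathcal O(\Delta t_{\max}^2)$, provided that $\Delta t_{\max}/\Delta t_{\min}\le\Xi$. The constant grows like $\exp(\Xi T\sup\|\nabla_xf\|)$ and also contains the Hessians of $f$. For stiff problems, which motivate the method, the bound therefore gives little information.

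We replace the PBS formula by another formula with the same input. Under three assumptions on the propagators obtained by freezing the Jacobians (smoothness in the freezing time, accuracy of the data, and absence of fast undamped oscillations), we obtain any order $r$, with no condition on step ratios and with a constant that does not depend on the stiffness. No bound on the derivatives of $S$ is needed, and the estimate holds inside unresolved initial layers of $S$. We also show that the estimate is optimal in its dependence on the step size, the data error and the dimension. A change of formula is necessary, since the PBS formula admits no such bound (Section 1.1).

For non-stiff problems, high order is classical, and optimal rates for inexact data are known [10]. For stiff dissipative problems, B-convergence theory gives high order when the solution has bounded derivatives and the coefficients are available at the stage points [7]. Nonsmooth initial data can be treated with graded steps [12]. The closest results that we know concern non-autonomous parabolic equations. Hipp, Hochbruck and Ostermann [8] derive a third-order method without order reduction from the construction of the evolution system. Blanes, Casas and Thalhammer [2] analyse high-order commutator-free methods under regularity requirements on the problem. These two works use exact coefficients at nodes chosen by the method, and operators with a common domain. In our setting the nodes are imposed, the coefficients are inexact, and the stiff directions may rotate. The last feature is the matrix analogue of the variable domains of Kato and Tanabe [11].

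Section 2 states the problem and Section 3 gives two representations of the exact solution. The method is defined in Section 4. The main results, Theorems 5.1 and 5.2, are stated in Section 5 and proved in Section 6. In Section 7 we verify the assumptions for two classes of nonlinear stiff models, and Section 8 concludes.

### 1.1 Motivation

Consider $\dot x=-\kappa(x-pt)$ on $[0,1]$, with $\kappa>0$. Its sensitivity $S(t)=t-(1-e^{-\kappa t})/\kappa$ lies in $[0,1]$. With $z=\kappa t_1$, the first step of the PBS formula gives

$$\Big(1-z+\frac{z^2}2\Big)\frac{t_1}{2}\Big(1+z+\frac{z^2}2\Big)z=\frac{t_1z}{2}\Big(1+\frac{z^4}4\Big),$$

which is unbounded in $\kappa$. For large $z$, the implementation in [6] switches to an *exponential formula* that freezes the Jacobians at the left endpoint. Here this gives $0$, while $S(t_1)\to t_1$ as $\kappa\to\infty$. Uniformly in the stiffness, the implemented method thus has order at most one.

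Uniformity matters in Bayesian inference for reaction networks, where a sampler visits rate constants spanning many orders of magnitude.

### 1.2 Notation

We fix arbitrary norms on $\mathbb R^{n_x}$ and $\mathbb R^{n_p}$. Products of spaces carry the sum norm, and matrices carry the induced norm. Complex vectors have the norm $\|u+iv\|=\sup_\theta\|u\cos\theta+v\sin\theta\|$, which leaves the norms of real matrices unchanged. The identity is $I$, the vector of ones is $\mathbf 1$, and $a_+=\max\{a,0\}$. Hats mark approximations, and $\partial_1$ is the derivative in the first argument.

## 2 Problem Formulation

Let $A(t)=\nabla_xf(t,x(t),p)$ and $B(t)=\nabla_pf(t,x(t),p)$. Throughout, $A$ and $B$ are of class $\mathcal C^r$ on $[0,T]$ for a fixed integer $r\ge1$. The sensitivity matrix solves

$$\dot S=A(t)S+B(t),\qquad S(0)=0.\tag{2.1}$$

We are given a grid $0=t_0<\dots<t_K=T$, with largest step $\Delta t_{\max}$, and matrices $\hat A_k\approx A(t_k)$ and $\hat B_k\approx B(t_k)$. Typically these are the Jacobians at a numerical solution $\hat x_k$. The task is to approximate $S$ from these data alone.

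For the analysis we fix a number $\beta>0$, the scale in which sensitivities are measured, and set

$$\mathcal A(t)=\begin{pmatrix}A(t)&B(t)/\beta\\0&0\end{pmatrix},\qquad \hat{\mathcal A}_k=\begin{pmatrix}\hat A_k&\hat B_k/\beta\\0&0\end{pmatrix}.$$

Let $\Phi(t;s)$ be the state-transition matrix of $\mathcal A$. Then

$$\begin{pmatrix}S(t)\\ \beta I\end{pmatrix}=\Phi(t;s)\begin{pmatrix}S(s)\\ \beta I\end{pmatrix}.\tag{2.2}$$

**Definition 1.** The *frozen propagator* with freezing time $t$ and duration $\sigma$ is

$$W(t,\sigma)=e^{\sigma\mathcal A(t)}=\begin{pmatrix}e^{\sigma A(t)}&\beta^{-1}\int_0^\sigma e^{\rho A(t)}B(t)\,d\rho\\0&I\end{pmatrix}.$$

## 3 Analytical Representations of the State-Transition Matrix

The Peano-Baker series comes from iterating a Volterra equation with kernel $\mathcal A$, which is large in stiff problems. We use instead equations with kernel $\partial_1W$. Representations of this kind go back to [11].

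**Proposition 3.1.** *For $0\le s\le t\le T$,*

$$\Phi(t;s)=W(s,t-s)+\int_s^t\partial_1W(u,t-u)\,\Phi(u;s)\,du,\tag{3.1}$$

$$\Phi(t;s)=W(t,t-s)-\int_s^t\Phi(t;u)\,\partial_1W(u,u-s)\,du.\tag{3.2}$$

*Proof.* Differentiate $W(u,t-u)\Phi(u;s)$ and $\Phi(t;u)W(u,u-s)$ with respect to $u$. We have $\partial_u\Phi(u;s)=\mathcal A(u)\Phi(u;s)$ and $\partial_u\Phi(t;u)=-\Phi(t;u)\mathcal A(u)$, so in both cases the terms containing $\mathcal A(u)$ cancel. Now integrate over $[s,t]$. ∎

## 4 Numerical Approximation of $S$ based on Coupled Frozen Jacobians

Suppose that $S(a)$ is known. Formally, let $U(\sigma,\tau)$ be the value at time $\tau$ of the solution of the equation in (2.1) that starts from $S(a)$ at time $\tau-\sigma$. Then

$$\partial_\sigma U=A(\tau)U-\partial_\tau U+B(\tau),\qquad U(0,\tau)=S(a),\qquad S(t)=U(t-a,t).$$

The coefficients do not depend on $\sigma$. This way of removing time dependence is due to Howland [9] and underlies the $(t,t')$ method [15]. We discretise $\tau$ by collocation at points of the solver's grid.

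Let $J=[a,b]$ be an interval, called a *panel*, containing distinct grid points $\tau_i=t_{k_i}$, $i=0,\dots,r$. Let $\ell=(\ell_0,\dots,\ell_r)^{\mathrm T}$ be their Lagrange polynomials, and define

$$G=\operatorname{diag}(\hat A_{k_0},\dots,\hat A_{k_r})-\big(\ell_j'(\tau_i)\big)_{i,j}\otimes I,\qquad \hat B_J=\begin{pmatrix}\hat B_{k_0}\\ \vdots\\ \hat B_{k_r}\end{pmatrix}.$$

For $t\in J$, the *coupled exponential formula* is

$$\hat S(t)=(\ell(t)^{\mathrm T}\otimes I)\Big(e^{(t-a)G}\big(\mathbf 1\otimes\hat S(a)\big)+\int_0^{t-a}e^{\rho G}\hat B_J\,d\rho\Big).\tag{4.1}$$

With the single node $\tau_0=a$, this would be the exponential formula of [6].

**Algorithm 1.** The input consists of the data and a number $h$ with $\Delta t_{\max}/T\le h\le1/(2r+1)$.

1. Divide $[0,T]$ into $P=\lfloor 1/((2r+1)h)\rfloor$ equal panels.
2. Divide each panel into $2r+1$ equal closed pieces. Choose one grid point in each of the pieces $1,3,\dots,2r+1$.
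3. Set $\hat S(0)=0$ and apply (4.1) on the panels in turn.

Each piece has length at least $\Delta t_{\max}$, so step 2 is possible on every grid. The panel length $H=T/P$ satisfies

$$H\le2(2r+1)hT,\qquad|\tau_i-\tau_j|\ge H/(2r+1)\quad(i\ne j).\tag{4.2}$$

There are at most $K/(2r+1)$ panels. Each panel, and each additional output time, requires the exponential of one matrix of order $(r+1)n_x$ together with its integral. The work is linear in $n_p$, and $\beta$ is not used.

Let $\mathcal G$ be defined like $G$, with $\hat{\mathcal A}_{k_i}$ in place of $\hat A_{k_i}$, and put

$$\hat\Phi_J(t)=(\ell(t)^{\mathrm T}\otimes I)\,e^{(t-a)\mathcal G}\,(\mathbf 1\otimes I).$$

Since $\sum_j\ell_j'=0$, the parameter components stay constant under this evolution. Hence (4.1) is equivalent to

$$\begin{pmatrix}\hat S(t)\\ \beta I\end{pmatrix}=\hat\Phi_J(t)\begin{pmatrix}\hat S(a)\\ \beta I\end{pmatrix}.\tag{4.3}$$

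## 5 Error Analysis of the Approximation of $S$

All our assumptions concern the frozen propagator. In them, $M\ge1$ and $\delta\ge0$ are constants, and $t,\sigma$ range over $[0,T]$. The first takes the place of bounds on the Jacobians and their time derivatives.

**Assumption 1.** $T^j\|\partial_1^jW(t,\sigma)\|\le M$ for $j=0,\dots,r$.

The second measures the quality of the numerical trajectory.

**Assumption 2.** $\|e^{\sigma\hat{\mathcal A}_k}-W(t_k,\sigma)\|\le\delta$ for $k=0,\dots,K$.

The third is a parabolic smoothing estimate. It allows arbitrarily fast decay but excludes fast undamped oscillations.

**Assumption 3.** $T^j\|\sigma\,\partial_\sigma\partial_1^jW(t,\sigma)\|\le M$ for $j=0,1$.

The example of Section 1.1 satisfies the assumptions with $M=2$, $\beta=1$ and $\delta=0$, for all $\kappa$ and $r$. As another example, let $A(t)=-\kappa\Pi(t)$ and $B(t)=\kappa\Pi(t)B_1(t)+B_2(t)$, where $B_1,B_2$ are smooth and $\Pi$ is a smooth family of projections. Then $e^{\sigma A(t)}=I-(1-e^{-\kappa\sigma})\Pi(t)$, and Assumptions 1 and 3 hold uniformly in $\kappa$.

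**Theorem 5.1.** *Suppose Assumptions 1–3 hold. Let the grid be arbitrary, and run Algorithm 1 with*

$$\max\{\Delta t_{\max}/T,\ \delta\}\le h\le 1/(2r+1).$$

*Then*

$$\sup_{t\in[0,T]}\|\hat S(t)-S(t)\|\le C\,\beta\,\min\{n_x,\log(1/h)\}\,(h^r+\delta),\tag{5.1}$$

*where $C$ depends only on $r$ and $M$. If only Assumptions 1 and 2 hold, then (5.1) is true with $1/h$ in place of the minimum.*

For the smallest admissible $h$ we have $h^r+\delta\le(\Delta t_{\max}/T)^r+2\delta$. In fixed dimension, the method therefore has full order $r$ and passes on the data error with bounded amplification. The next theorem shows that neither the factor $\min\{n_x,\log(1/h)\}$ nor Assumption 3 can be removed.

**Theorem 5.2.** *Let $T=\beta=n_p=1$ and $M=2$, and consider the uniform grid with step $h=1/K$, $K\ge2$. There is a constant $c>0$, depending only on $r$, such that the following holds for every map from the data $(\hat A_k,\hat B_k)_k$ to an approximation of $S(1)$.*

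*(a) Give $\mathbb R^{n_x}$ the $\ell^1$ norm and let $0\le\delta\le h$. For some problem and data satisfying Assumptions 1–3, the error is at least $c\min\{n_x,\log(1/h)\}(h^r+\delta)$.*

*(b) Let $n_x=2$, with the Euclidean norm, and let $\delta=0$. For some problem satisfying Assumptions 1 and 2, the error is at least $c\,h^{r-1}$.*

For a fixed problem, the assumptions of Theorem 5.1 hold automatically.

**Corollary 5.3.** *Let $r\ge2$ and $A,B\in\mathcal C^r$. Consider any sequence of grids with $\Delta t_{\max}\to0$ on which the errors in $\hat A_k$ and $\hat B_k$ are $\mathcal O(\Delta t_{\max}^r)$, uniformly in $k$. Then Algorithm 1 with $h=\Delta t_{\max}/T$ has error $\mathcal O(\Delta t_{\max}^r)$.*

The case $r=2$ is the setting of the main theorem of [6], without its condition on the step ratios.

## 6 Proof of the Error Estimates

Rescaling time, we take $T=1$. Up to the end of the proof of Theorem 5.1, the constants $C$ and those in $\mathcal O(\cdot)$ depend only on $r$ and $M$. We write

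$$\epsilon=H^r+\delta,\qquad\zeta=\epsilon\,(H+\delta).$$

Since $H\le1$ and $P\delta\le Ph\le1$,

$$H\epsilon\le\zeta,\qquad\epsilon^2\le\zeta,\qquad P\epsilon\le2,\qquad P\zeta\le2\epsilon.\tag{6.1}$$

The error on one panel can be as large as $\epsilon$, so adding the local errors would lose a factor $P$. We show that the local error is only $\mathcal O(\zeta)$ when it is placed between a slowly varying solution and a slowly varying adjoint solution. We then bound how much these solutions can vary in total. Assumption 3 enters only in this last step.

By (3.1), Gronwall's inequality and Assumption 1,

$$\|\Phi(t;s)\|\le Me^M,\qquad\|\Phi(t;s)-W(\tau,t-s)\|\le CH.\tag{6.2}$$

The first bound holds for all $s\le t$, and the second when $s\le t$ and $\tau$ lie in one panel.

For the next three lemmas we fix a panel $J=[a,b]$ and abbreviate $\hat{\mathcal A}_{k_i}$ to $\mathcal A_i$. By (4.2), $|\ell_i^{(j)}|\le CH^{-j}$ on $J$. Let $g\in\mathcal C^k(J)$ be matrix-valued, with $k\in\{r,r+1\}$. Its Taylor polynomial of degree $k-1$ is reproduced by interpolation. Subtracting it gives, for any matrices $\hat g_i$ and $0\le j\le r$,

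$$\sup_J\Big\|\Big(\sum_i\ell_i\hat g_i-g\Big)^{(j)}\Big\|\le CH^{-j}\Big(H^k\sup_J\|g^{(k)}\|+\max_i\|\hat g_i-g(\tau_i)\|\Big).\tag{6.3}$$

Define

$$\hat W(\tau,\sigma)=\sum_i\ell_i(\tau)e^{\sigma\mathcal A_i},\qquad R=\hat W-W.$$

Although $\hat W$ is accurate only to order $\epsilon$, it obeys the semigroup law to order $\zeta$. This is a superapproximation property in the sense of [14], and it is the reason for using $r+1$ nodes in a method of order $r$.

**Lemma 6.1.** *Fix $\tau\in J$ and $j\in\{0,1\}$, and let $R_j(\sigma)=H^j\partial_1^jR(\tau,\sigma)$. Then $R_j(0)=0$ and $\|R_j(\sigma)\|\le C\epsilon$ on $[0,1]$. For $\sigma,\rho\ge0$ with $\sigma+\rho\le1$,*

$$R_j(\sigma+\rho)=R_j(\sigma)W(\tau,\rho)+W(\tau,\sigma)R_j(\rho)+\mathcal O(\zeta).\tag{6.4}$$

*Proof.* The first claim follows from $\sum_i\ell_i=1$, and the second from (6.3) with $k=r$. The same estimate gives $H^i\|\partial_1^i\hat W\|\le C(H^i+\delta)$ for $i\le r$.

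Let $F=\hat W(\cdot,\sigma)\hat W(\cdot,\rho)$. Since $F(\tau_i)=e^{(\sigma+\rho)\mathcal A_i}$, the interpolant of $F$ is $\hat W(\cdot,\sigma+\rho)$. Both factors of $F$ have degree at most $r$, so Leibniz's rule gives

$$H^{r+1}\|F^{(r+1)}\|\le C\sum_{i=1}^r(H^i+\delta)(H^{r+1-i}+\delta)\le C\zeta.$$

By (6.3) with $k=r+1$, the difference $Z=\hat W(\cdot,\sigma+\rho)-F$ satisfies $\|Z\|+H\|Z'\|\le C\zeta$. Omitting the first argument, we have

$$R(\sigma+\rho)=R(\sigma)W(\rho)+W(\sigma)R(\rho)+R(\sigma)R(\rho)+Z.$$

As $\epsilon^2\le\zeta$, this proves (6.4) for $j=0$. For $j=1$, apply $H\partial_1$. The terms in which the derivative falls on $W$ are $\mathcal O(H\epsilon)$, and the product $R(\sigma)R(\rho)$ again contributes $\mathcal O(\epsilon^2)$. ∎

Next we express the local error in terms of $R$.

**Lemma 6.2.** *For $t\in J$,*

$$\hat\Phi_J(t)-\Phi(t;a)=R(t,t-a)-\int_a^t\Phi(t;u)\,\partial_1R(u,u-a)\,du+\mathcal O(\zeta).\tag{6.5}$$

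*In particular, $\|\hat\Phi_J(t)-\Phi(t;a)\|\le C\epsilon$.*

*Proof.* Fix $t$. For $s\in[a,t]$, let $w_0(s),\dots,w_r(s)$ be the blocks of $(\ell(t)^{\mathrm T}\otimes I)e^{(t-s)\mathcal G}$. Then $w_i(t)=\ell_i(t)I$ and $w_i'=-w_i\mathcal A_i+\sum_j\ell_i'(\tau_j)w_j$. Variation of constants gives

$$w_i(s)=\ell_i(t)e^{(t-s)\mathcal A_i}-\int_s^t\sum_j\ell_i'(\tau_j)w_j(u)\,e^{(u-s)\mathcal A_i}\,du.\tag{6.6}$$

For $q=0,\dots,r-1$, introduce the moments

$$m_q(s)=\sum_i\frac{(\tau_i-s)^q}{q!}\,w_i(s),$$

so that $m_0(a)=\hat\Phi_J(t)$. Taylor expansion of the polynomial $\ell_i'$ at $u$ yields

$$\sum_j\ell_i'(\tau_j)w_j(u)=\sum_{\nu=0}^{r-1}\ell_i^{(\nu+1)}(u)\,m_\nu(u).$$

Define

$$g_q(\tau;s,u)=\frac{(\tau-s)^q}{q!}W(\tau,u-s),\qquad\hat g_q(\tau;s,u)=\sum_i\ell_i(\tau)\frac{(\tau_i-s)^q}{q!}e^{(u-s)\mathcal A_i}.$$

Taking moments in (6.6), we obtain

$$m_q(s)=\hat g_q(t;s,t)-\int_s^t\sum_{\nu=0}^{r-1}m_\nu(u)\,\partial_1^{\nu+1}\hat g_q(u;s,u)\,du.$$

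Put $m_0^*(s)=\Phi(t;s)$ and $m_q^*=0$ for $q\ge1$. Differentiating $\Phi(t;u)g_q(u;s,u)$ in $u$, as in Proposition 3.1, gives

$$m_q^*(s)=g_q(t;s,t)-\int_s^t\Phi(t;u)\,\partial_1g_q(u;s,u)\,du.$$

Hence $e_q=m_q-m_q^*$ satisfies

$$e_q(s)=d_q(s)-\int_s^t\sum_{\nu=0}^{r-1}e_\nu(u)\,\partial_1^{\nu+1}\hat g_q(u;s,u)\,du,\tag{6.7}$$

where

$$d_q(s)=(\hat g_q-g_q)(t;s,t)-\int_s^t\Phi(t;u)\,\partial_1(\hat g_q-g_q)(u;s,u)\,du.$$

Let $\epsilon_q=H^r+\delta H^q$. By (6.3), $\|\partial_1^j(\hat g_q-g_q)\|\le CH^{-j}\epsilon_q$ for $j\le r$, and so $\|d_q\|\le C\epsilon_q$. Also $\|\partial_1^jg_q\|\le CH^{(q-j)_+}$, and $H^{-\nu}\epsilon_\nu\le H+\delta$ for $\nu\le r-1$. It follows that

$$H\epsilon_\nu\|\partial_1^{\nu+1}\hat g_q\|\le C\Big(H^{1+(q-\nu-1)_+}\epsilon_\nu+(H+\delta)\epsilon_q\Big).\tag{6.8}$$

The first term in the bracket is $H^{q-\nu}\epsilon_\nu\le\epsilon_q$ if $\nu<q$, and $H\epsilon_\nu\le H\epsilon_q$ if $\nu\ge q$. Thus (6.8) is at most $C\epsilon_q$ for every $q$, and at most $C\zeta$ for $q=0$.

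By (6.7), the function $\psi(s)=\max_q\|e_q(s)\|/\epsilon_q$ satisfies $\psi(s)\le C+CH^{-1}\int_s^t\psi$. Gronwall's inequality gives $\psi\le C$. Inserting this into (6.7) with $q=0$, we find $e_0(a)=d_0(a)+\mathcal O(\zeta)$, which is (6.5). ∎

The following lemma contains the cancellation on which the theorem rests.

**Lemma 6.3.** *Let $X,Y$ be matrices of norm at most $1$, and set*

$$\omega_X=\sup_{u\in J}\|X\Phi(b;u)-X\|,\qquad\omega_Y=\sup_{u\in J}\|\Phi(u;a)Y-Y\|.$$

*Then*

$$\big\|X\big(\hat\Phi_J(b)-\Phi(b;a)\big)Y\big\|\le C\epsilon\,(\omega_X+\omega_Y)+C\zeta.$$

*Proof.* In (6.5) with $t=b$, we may replace $X\Phi(b;u)$ by $X$ at a cost of $C\epsilon\,\omega_X$. It is therefore enough to prove the stated bound for $\|XR_j(\sigma)Y\|$, for every $\tau\in J$, $\sigma\in[0,H]$ and $j\in\{0,1\}$.

Let $Q=W(\tau,\sigma)$, $\alpha_X=\|XQ-X\|$ and $\alpha_Y=\|QY-Y\|$. Comparing $Q$ with $\Phi(b;b-\sigma)$ and $\Phi(a+\sigma;a)$ by means of (6.2), we get

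$$\alpha_X\le\omega_X+CH,\qquad\alpha_Y\le\omega_Y+CH.$$

As $H\epsilon\le\zeta$, it remains to show that

$$\|XR_j(\sigma)Y\|\le C\epsilon\,(H+\alpha_X+\alpha_Y)+C\zeta.\tag{6.9}$$

If $H+\alpha_Y>1$, this follows from $\|R_j\|\le C\epsilon$. Otherwise, let $m=\lfloor1/(H+\alpha_Y)\rfloor\ge1$, so that $m\sigma\le1$. Write $D_l=R_j(l\sigma)$ and $Z_l=\sum_{0\le i<l}Q^i$. By (6.4) with $\rho=i\sigma$, for $0\le i<m$,

$$XD_1Q^i=X(D_{i+1}-D_i)-(XQ-X)D_i+\mathcal O(\zeta).$$

The first term on the right telescopes. Hence

$$\|XD_1Z_l\|\le C\big(\epsilon+m(\epsilon\alpha_X+\zeta)\big),\qquad0\le l\le m.$$

Averaging the identity $Y=Q^lY+Z_l(Y-QY)$ over $l=0,\dots,m-1$ gives

$$Y=\frac1mZ_mY+\frac1m\sum_{l=0}^{m-1}Z_l\,(Y-QY).$$

Consequently,

$$\|XD_1Y\|\le C\Big(\frac1m+\alpha_Y\Big)\big(\epsilon+m(\epsilon\alpha_X+\zeta)\big).$$

Since $1/m\le2(H+\alpha_Y)$ and $m\alpha_Y\le1$, this proves (6.9). ∎

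We turn to the variation of the exact solution, starting with constant coefficients. The proof uses Bernstein's inequality for rational functions [3, 13], whose short derivation we include. A related inequality gives the linear dependence on the dimension in the Kreiss matrix theorem [16].

**Lemma 6.4.** *Let $N$ be a matrix whose minimal polynomial has degree $d$. Suppose that $\|e^{\sigma N}\|\le2M$ and $\|\sigma Ne^{\sigma N}\|\le2M$ for $\sigma\in[0,1]$. Then*

$$\int_0^1\|Ne^{\sigma N}\|\,d\sigma\le Cd.$$

*Proof.* Let $L=N-(1+\log 2M)I$. It suffices to prove the bound for $L$. By the semigroup property, for all $\sigma\ge0$ we have $\|e^{\sigma L}\|\le2Me^{-\sigma}$ and

$$\|\sigma^jL^je^{\sigma L}\|\le C,\qquad j=0,1,2.\tag{6.10}$$

For real $y\ne0$, split the integral $(iy-L)^{-1}=\int_0^\infty e^{-iy\sigma}e^{\sigma L}d\sigma$ at $\sigma=1/|y|$, and integrate the tail by parts twice. By (6.10), each resulting term is at most $C/|y|$. Therefore $\|L(z-L)^{-1}\|\le C_1$ on the imaginary axis, with $C_1$ depending only on $M$.

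Let $\lambda_1,\dots,\lambda_d$ be the roots of the minimal polynomial of $L$. They have negative real parts. For a unit vector $v$ and a functional $\xi$ of norm one, put

$$\phi(z)=\xi\big(L(z-L)^{-1}v\big),\qquad\Theta(z)=\prod_{k=1}^d\frac{z+\bar\lambda_k}{z-\lambda_k}.$$

The function $\phi$ is a polynomial of degree less than $d$ divided by $\prod_k(z-\lambda_k)$. On the imaginary axis $|\Theta|=1$, and

$$|\Theta'(iy)|=\sum_k\frac{2|\operatorname{Re}\lambda_k|}{|iy-\lambda_k|^2}>0,\qquad\int_{\mathbb R}|\Theta'(iy)|\,dy=2\pi d.$$

Let $w\in\mathbb C$ with $|w|>C_1$. By Rouché's theorem on large half-discs, $w\Theta-\phi$ has $d$ zeros $z_k$ in the open right half-plane. Thus

$$w\Theta(z)-\phi(z)=w\prod_k\frac{z-z_k}{z-\lambda_k}.$$

On the imaginary axis, the logarithmic derivative of this function has negative real part, so $\phi'\ne w\Theta'$ there. Since this holds for every such $w$, we have $|\phi'|\le C_1|\Theta'|$ on the axis. Taking the supremum over $v$ and $\xi$,

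$$\|L(iy-L)^{-2}\|\le C_1|\Theta'(iy)|.$$

With $y=1/\sigma$, this and (6.10) give

$$\|Le^{\sigma L}\|\le\|L(iy-L)^{-2}\|\,\|(iy-L)^2e^{\sigma L}\|\le C\sigma^{-2}|\Theta'(i/\sigma)|.$$

Integration in $\sigma$ finishes the proof. ∎

Let $s_k=kH$ and $J_k=[s_k,s_{k+1}]$. For a function $F$ defined on a union of panels, consider the seminorm

$$\operatorname{osc}F=\sum_k\sup_{u,v\in J_k}\|F(u)-F(v)\|,$$

where the sum runs over the panels in its domain.

**Lemma 6.5.** *Let $V=\min\{n_x,\log(1/h)\}$ if Assumption 3 holds, and $V=1/h$ otherwise. Then $\operatorname{osc}\Phi(\cdot\,;0)\le CV$ on $[0,1]$, and $\operatorname{osc}\Phi(s_m;\cdot)\le CV$ on $[0,s_m]$ for every $m$.*

*Proof.* The case $V=1/h$ follows from (6.2) and $P\le1/h$. Suppose that Assumption 3 holds, and fix $u\in[0,1]$. Let

$$N=\begin{pmatrix}\mathcal A(u)&\dot{\mathcal A}(u)\\0&\mathcal A(u)\end{pmatrix},\qquad\text{so that}\qquad e^{\sigma N}=\begin{pmatrix}W(u,\sigma)&\partial_1W(u,\sigma)\\0&W(u,\sigma)\end{pmatrix}.$$

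If $\chi$ is the characteristic polynomial of $A(u)$, then $z\chi(z)$ annihilates $\mathcal A(u)$, and its square annihilates $N$. So Lemma 6.4 applies with $d\le2n_x+2$. Both $F=W(u,\cdot)$ and $F=\partial_1W(u,\cdot)$ therefore satisfy

$$\|F\|\le M,\qquad\|F'(\sigma)\|\le M/\sigma,\qquad\int_0^1\|F'\|\le Cn_x.$$

Consider the functions $v\mapsto F((v-u)_+)$ and $v\mapsto F((u-v)_+)$. By the last bound, their seminorms are at most $Cn_x$. At most three panels meet $(u-H,u+H)$, so the seminorms are also at most $6M+M\log(1/H)$. As $1/H\le1/h$ and $h\le1/3$, they are at most $CV$.

Since $\partial_1W(u,0)=0$, Proposition 3.1 can be written as

$$\Phi(v;0)=W(0,v)+\int_0^1\partial_1W\big(u,(v-u)_+\big)\Phi(u;0)\,du,$$

$$\Phi(s_m;v)=W(s_m,s_m-v)-\int_0^{s_m}\Phi(s_m;u)\,\partial_1W\big(u,(u-v)_+\big)\,du.$$

Take the seminorm in $v$ under the integrals and use (6.2). ∎

*Proof of Theorem 5.1.* Define the local and global errors

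$$L_k=\hat\Phi_{J_k}(s_{k+1})-\Phi(s_{k+1};s_k),\qquad E_m=\hat\Phi_{J_{m-1}}(s_m)\cdots\hat\Phi_{J_0}(s_1)-\Phi(s_m;0),$$

with $E_0=0$. They satisfy $E_{k+1}=\Phi(s_{k+1};s_k)E_k+L_k(\Phi(s_k;0)+E_k)$, and hence

$$E_m=\sum_{k<m}\Phi(s_m;s_{k+1})L_k\Phi(s_k;0)+\sum_{k<m}\Phi(s_m;s_{k+1})L_kE_k.$$

To the terms of the first sum we apply Lemma 6.3, with $X=\Phi(s_m;s_{k+1})/(Me^M)$ and $Y=\Phi(s_k;0)/(Me^M)$. By Lemma 6.5, the quantities $\omega_X+\omega_Y$ add up to at most $CV$. The first sum is thus bounded by $C\epsilon V+CP\zeta\le CV\epsilon$.

In the second sum we use $\|L_k\|\le C\epsilon$ from Lemma 6.2. We obtain

$$\|E_m\|\le CV\epsilon+C\epsilon\sum_{k<m}\|E_k\|.$$

Since $P\epsilon\le2$, the discrete Gronwall inequality gives $\|E_m\|\le CV\epsilon$.

For $t\in J_m$, another application of Lemma 6.2 shows that

$$\big\|\hat\Phi_{J_m}(t)\big(\Phi(s_m;0)+E_m\big)-\Phi(t;0)\big\|\le CV\epsilon.\tag{6.11}$$

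By (2.2) and (4.3), $\|\hat S(t)-S(t)\|\le C\beta V\epsilon$. Finally, $\epsilon\le C(h^r+\delta)$ by (4.2). ∎

*Proof of Corollary 5.3.* Take $\beta=1$. The map $(\sigma,\mathcal A)\mapsto e^{\sigma\mathcal A}$ is smooth. By compactness, Assumptions 1 and 3 hold for some $M$, and Assumption 2 holds with $\delta=\mathcal O(h^r)$. Since $r\ge2$, eventually $\delta\le h$, and Theorem 5.1 applies. ∎

*Proof of Theorem 5.2.* We use the standard device of two problems with identical data. Consider $f=Ax\pm pB(t)$, with $A$ constant, $x_0=0$ and $p=0$. If the data $\hat A_k=A$, $\hat B_k=0$ are admissible for both signs, then every method has error at least $\|S(1)\|$ for one of them, where

$$S(1)=\int_0^1e^{(1-t)A}B(t)\,dt.$$

Fix a smooth function $\phi\ge0$, supported in $(0,1)$, with $|\phi^{(j)}|\le1$ for $0\le j\le r$ and $c_\phi=\int\phi>0$. For an integer $N\ge1$, let $\phi_l(t)=\phi(N(1-t)-l+1)$, $l=1,\dots,N$. These functions have disjoint supports and vanish at the multiples of $1/N$. Let $\mathbf e_j$ denote the standard basis vectors.

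(a) Take $N=K$ if $\delta\le h^r$, and $N=\lceil\delta^{-1/r}\rceil$ otherwise. In both cases,

$$N^{-r}\ge2^{-r-1}(h^r+\delta),\qquad N\ge h^{-1/r}.$$

Let $m=\min\{n_x,\lfloor\log_2(N+1)\rfloor\}$ and $\lambda_j=2^{-j}N$. Define

$$A=-\operatorname{diag}(\lambda_1,\dots,\lambda_{n_x}),\qquad B(t)=N^{-r}\sum_{j=1}^m\lambda_j\mathbf e_j\sum_{l=2^{j-1}}^{2^j-1}\phi_l(t).$$

At each time at most one term is nonzero. For that term, the upper right block of $W$ is $N^{-r}(1-e^{-\sigma\lambda_j})\phi_l(t)\mathbf e_j$. Assumptions 1 and 3 follow with $M=2$. Assumption 2 holds because $B(t_k)=0$ in the first case and $N^{-r}\le\delta$ in the second.

On the support of the $j$th component of $B$ we have $\lambda_j(1-t)\le1$. Hence, for $j\le m$,

$$S_j(1)\ge N^{-r}\lambda_j\,2^{j-1}\frac{c_\phi}{eN}=\frac{c_\phi}{2e}N^{-r}.$$

Summing over $j$ proves (a), because $m\ge c\min\{n_x,\log(1/h)\}$.

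(b) Take $N=K$ and

$$A=K\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad B(t)=2^{-r-1}K^{1-r}\sum_{l=1}^K\phi_l(t)\,e^{(t-1)A}\mathbf e_1.$$

Then $B(t_k)=0$. Moreover, $\|\int_0^\sigma e^{\rho A}d\rho\|\le2/K$ and $\|B^{(j)}\|\le K/2$ for $j\le r$, so Assumption 1 holds with $M=2$. Finally, $S(1)=2^{-r-1}c_\phi h^{r-1}\mathbf e_1$. ∎

**Remark 1.** If the trajectory itself has a fast layer, then $M$ may be large on $[0,T]$ but moderate on each of $L$ windows of very different lengths, with grid points as endpoints. Algorithm 1 can then be applied window by window, with a common $\beta$, starting each window from the last computed value. Suppose that the bound (6.11) is at most $\eta$ on each window, and that $\|\Phi(t;s)\|\le M_*$ for $0\le s\le t\le T$. Expanding the product of the window propagators bounds the total error by $\beta M_*\big((1+M_*\eta)^L-1\big)$.

## 7 Applications to Stiff Models

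We now verify Assumptions 1–3 for two classes of models in which both the Jacobians and the Hessians can be arbitrarily large. In both cases we bound the frozen propagator for complex coefficients and then use Cauchy's estimates.

### 7.1 Singularly perturbed systems

Let $x=(y,z)$ and $f=(g_1,\varepsilon^{-1}g_2)$, with $\varepsilon>0$, and use Euclidean norms. Let $\mathcal J(t)$ be the Jacobian of $(g_1,g_2)$ with respect to $(x,p)$ along the exact trajectory. Let $\hat{\mathcal J}_k$ be the same Jacobian at $(t_k,\hat x_k)$.

**Proposition 7.1.** *Suppose that $\|\mathcal J^{(j)}(t)\|\le\Lambda$ for $0\le j\le r$, and that $\langle v,\nabla_zg_2\,v\rangle\le-\|v\|^2$ for all $v$ along the trajectory. Suppose also that $\delta_0=\max_k\|\hat{\mathcal J}_k-\mathcal J(t_k)\|\le1/4$. Then Assumptions 1–3 hold with $\beta=1$, $M=C$ and $\delta=C\delta_0$, where $C$ depends only on $r$, $\Lambda$ and $T$.*

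*Proof.* The matrix $\mathcal A$ is a linear function $\mathcal A[\mathcal J]$ of $\mathcal J$. Let $\tilde{\mathcal J}$ be complex with $\|\tilde{\mathcal J}-\mathcal J(t)\|\le1/2$, and put $L=\Lambda+1/2$. Split a solution of the linear system with matrix $\mathcal A[\tilde{\mathcal J}]$ into its $(y,p)$-part $u$ and its $z$-part $v$. The right derivatives of their norms satisfy

$$D^+\|u\|\le L(\|u\|+\|v\|),\qquad\varepsilon D^+\|v\|\le L\|u\|-\tfrac12\|v\|.$$

Thus $\psi=\max\{\|u\|,\|v\|/(2L)\}$ satisfies $D^+\psi\le L(1+2L)\psi$. It follows that $\|e^{\sigma\mathcal A[\tilde{\mathcal J}]}\|\le C$ for all $\sigma\in[0,T]$ and all $\varepsilon>0$.

By Cauchy's estimates, the derivatives of $\tilde{\mathcal J}\mapsto e^{\sigma\mathcal A[\tilde{\mathcal J}]}$ up to order $r+1$ are bounded by $C$ within distance $1/4$ of $\mathcal J(t)$. The chain rule gives Assumption 1, and the mean value inequality gives Assumption 2. Assumption 3 follows because $\sigma\partial_\sigma e^{\sigma\mathcal A[\mathcal J]}$ is the derivative of this map at $\mathcal J$ in the direction $\mathcal J$. ∎

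### 7.2 Mass-action reaction networks

Consider a network with reaction vectors $\gamma_l$, reactant coefficients $\alpha_{li}\ge0$ and inputs $c_l(t)>0$. The parameters are the logarithms of the rate constants:

$$f=\sum_{l=1}^{n_p}v_l\gamma_l,\qquad v_l=e^{p_l}c_l(t)\prod_ix_i^{\alpha_{li}}.$$

The columns of $S$ and $\hat S$ lie in $\mathcal V=\operatorname{span}\{\gamma_l\}$. We therefore work on $\mathcal V$, whose dimension we denote by $n$, and we give the parameters the $\ell^1$ norm.

Enumerate the pairs $(l,i)$ with $\alpha_{li}>0$ by $j=1,\dots,m$. At a positive state, the Jacobian on $\mathcal V$ is

$$A[a]=\sum_ja_j\Gamma_j,\qquad a_j=\alpha_{li}v_l/x_i>0,\qquad\Gamma_jy=y_i\gamma_l.$$

Each $\Gamma_j$ has rank at most one. We call the network *non-expansive* if $\mathcal V$ has a norm in which $\|e^{\sigma\Gamma_j}\|\le1$ for all $j$ and $\sigma\ge0$, and we then use that norm. This is a property of the network structure alone. Al-Radhawi, Angeli and Sontag [1] study structural non-expansivity through such rank-one decompositions and give examples from cell signalling.

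**Proposition 7.2.** *Consider a non-expansive network and a positive trajectory. Suppose that all $\log x_i$ and $\log c_l$ are of class $\mathcal C^r$, with $j$th derivatives bounded by $\Lambda T^{-j}$ for $1\le j\le r$. Suppose that the $\hat x_k$ are positive, with $|\log(\hat x_{k,i}/x_i(t_k))|\le\delta_0\le1$. Let*

$$\beta\ge\max_{t\in[0,T]}\ \max_{\theta\in[1,2]^m}\Big\|\Big(T^{-1}I-\sum_j\theta_ja_j(t)\Gamma_j\Big)^{-1}B(t)\Big\|.\tag{7.1}$$

*Then Assumptions 1–3 hold with $M=C$ and $\delta=C\delta_0$. Here $C$ depends only on $r$, $\Lambda$ and the stoichiometry, and not on the rate constants.*

The quantity in (7.1) measures the response of the linearised network to a change of parameters over a time of order $T$. It is at most $T\sup\|B\|$ and can be far smaller. The reactions do not have to be classified as fast or slow.

The proof rests on the next lemma. For Markov generators, its first step corresponds to the matrix-forest theorem [4] and its second to the eigenvalue bound of Dmitriev and Dynkin [5].

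**Lemma 7.3.** *For a non-expansive network, the function $F(u)=\exp(\sum_je^{u_j}\Gamma_j)$ and each of its partial derivatives are bounded on $\mathbb R^m$. The bounds depend only on $n$, $m$ and the order of the derivative.*

*Proof.* By the Lie product formula, $\|e^{\sigma A[a]}\|\le1$ for $a\ge0$ and $\sigma\ge0$. Taking the Laplace transform gives $\|(I-A[a])^{-1}\|\le1$.

*Step 1: the resolvent.* Since $\Gamma_j$ has rank at most one, every minor of $I-A[a]$ is affine in each $a_j$. With $a^U=\prod_{j\in U}a_j$, we may therefore write

$$q(a):=\det(I-A[a])=\sum_Uq_Ua^U,\qquad\operatorname{adj}(I-A[a])=\sum_UN_Ua^U,\tag{7.2}$$

where $U$ runs over subsets of $\{1,\dots,m\}$ with at most $n$ elements. On the orthant $a\ge0$ the polynomial $q$ has no zero, and $q(0)=1$. Thus $q>0$ and $\|\sum_UN_Ua^U\|\le q(a)$ there. Take $a_j=s$ for $j\in U$ and $a_j=0$ otherwise, divide by $s^{|U|}$, and let $s\to\infty$. This gives

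$$\|N_U\|\le q_U.\tag{7.3}$$

*Step 2: the spectrum.* Let $\kappa=\pi/(3m)$ and $a\ge0$. The eigenvalues of $A[a]$ have nonpositive real parts. Let $\lambda=|\lambda|e^{i(\pi/2+\vartheta)}\ne0$, with $0\le\vartheta<\pi/2$, be an eigenvalue with eigenvector $\eta$. We claim that $\vartheta\ge\kappa/2$.

Put $y_\theta=\operatorname{Re}(e^{i\theta}\eta)$, which is nonzero because $\lambda$ is not real. Then

$$A[a]y_\theta=|\lambda|\,y_{\theta+\pi/2+\vartheta},\qquad y_{\theta+\psi}=y_\theta\cos\psi+y_{\theta+\pi/2}\sin\psi.$$

The function $\phi(\theta)=\log\|y_\theta\|$ is Lipschitz and $\pi$-periodic. At a point $\theta$ where it is differentiable, choose a real functional $\xi$ with $\xi(y_\theta)=1$ and $\|\xi\|=1/\|y_\theta\|$. The function $\psi\mapsto\|y_{\theta+\psi}\|/\|y_\theta\|-\xi(y_{\theta+\psi})$ has a minimum at $0$, so $\xi(y_{\theta+\pi/2})=\phi'(\theta)$. Hence

$$\xi(A[a]y_{\theta-\psi})=|\lambda|\big(\phi'(\theta)\cos(\vartheta-\psi)-\sin(\vartheta-\psi)\big).\tag{7.4}$$

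From $\xi(e^{\sigma\Gamma_j}y_\theta)\le1$ we get $\xi(\Gamma_jy_\theta)\le0$ for each $j$. By (7.4) with $\psi=0$, it follows that $\phi'\le\tan\vartheta$ almost everywhere.

Next, $\Gamma_jy_\theta$ is a fixed vector multiplied by $\cos(\theta-\theta_j)$, for some $\theta_j$. Exclude those $\theta$ for which one of these cosines has a zero in $[\theta-\kappa,\theta]$. The excluded set has measure at most $m\kappa=\pi/3$ per period. For the remaining $\theta$, every $\Gamma_jy_{\theta-\kappa}$ is a positive multiple of $\Gamma_jy_\theta$, and (7.4) with $\psi=\kappa$ gives $\phi'\le\tan(\vartheta-\kappa)$. Consequently,

$$0=\int_0^\pi\phi'\le\frac\pi2\big(\tan\vartheta+\tan(\vartheta-\kappa)\big),$$

which proves the claim.

*Step 3: complex coefficients.* Let $\Sigma=\{z\ne0:|\arg z|\le\pi/2+\kappa/4\}$. By Step 2 and conjugate symmetry, $|z-\lambda|\ge\sin(\kappa/8)(|z|+|\lambda|)$ for $z\in\Sigma$ and every eigenvalue $\lambda$ of $A[a]$. With $c=\sin^n(\kappa/8)$, this yields

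$$|q(a/z)|\ge c\,q(a/|z|).$$

Let $\tilde a_j=a_je^{i\psi_j}$ with real $|\psi_j|\le c/(2n)$. Since $q_U\ge0$, we have $|q(\tilde a/z)-q(a/z)|\le\frac c2q(a/|z|)$. Together with (7.2) and (7.3), this gives

$$\|z(z-A[\tilde a])^{-1}\|=\|(I-A[\tilde a/z])^{-1}\|\le2/c,\qquad z\in\Sigma.$$

Represent $e^{A[\tilde a]}$ by the Cauchy integral over the boundary of $\Sigma\cap\{|z|\ge1\}$. We find that $F$ is bounded, by a constant depending on $n$ and $m$, on the tube $|\operatorname{Im}u_j|\le c/(2n)$. Cauchy's estimates complete the proof. ∎

*Proof of Proposition 7.2.* Rescale time so that $T=1$, and write $u=\log a$ and $A=A[a]$. For $\sigma>0$ we have $e^{\sigma A}=F(u+\mathbf 1\log\sigma)$. Define

$$Z_\sigma=I-e^{\sigma A}+\int_0^\sigma e^{\rho A}d\rho.$$

By Lemma 7.3, the matrices $e^{\sigma A}$ and $Z_\sigma$, and their images under $\sigma\partial_\sigma$, have bounded $u$-derivatives of every order, uniformly for $\sigma\in[0,1]$.

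Fix $l$ and let $w=\log v_l$. The $l$th column of $\int_0^\sigma e^{\rho A}B\,d\rho$ equals $Z_\sigma\,g(u,w)$, where

$$g(u,w)=e^w(I-A)^{-1}\gamma_l=\frac{e^w\sum_Ua^UN_U\gamma_l}{q(a)}.$$

Every $u$-derivative of $q$ lies between $0$ and $q$. Therefore $g$ and its derivatives up to order $r$ are bounded by $Cb$, where

$$b(u,w)=\frac{e^w\sum_Ua^U\|N_U\gamma_l\|}{q(a)}.$$

At a point of the trajectory, (7.1) bounds the polynomial $\theta\mapsto e^w\sum_U\theta^Ua^UN_U\gamma_l$ by $2^n\beta q(a)$ on $[1,2]^m$. Its coefficients are fixed linear combinations of its values at the vertices of this cube, so $b\le C\beta$. A bounded shift of $(u,w)$ changes $b$ by at most a bounded factor.

Finally, $u$ and $w$ are affine functions of the $\log x_i$ and $\log c_l$, in which the rate constants enter only through the constant terms. Their time derivatives of orders $1,\dots,r$ are thus bounded by $C$, and replacing $x(t_k)$ by $\hat x_k$ moves them by at most $C\delta_0$. Assumptions 1 and 3 follow from the chain rule, and Assumption 2 from the mean value inequality. ∎

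**Example (Michaelis–Menten kinetics).** Consider $\mathsf S+\mathsf E\rightleftharpoons\mathsf C\to\mathsf P+\mathsf E$, with rate constants $k_1,k_2,k_3$, no inputs, and $T=1$. On $\mathcal V$ we have $y_{\mathsf E}=-y_{\mathsf C}$. Each $\Gamma_j$ then acts on $(y_{\mathsf S},y_{\mathsf C},y_{\mathsf P})$ as a Markov generator, so the network is non-expansive in the $\ell^1$ norm of these coordinates.

For the matrix in (7.1), let $\mu_1$, $\mu_2\ge k_2$ and $\mu_3\le2k_3$ be the rates of $\mathsf S\to\mathsf C$, $\mathsf C\to\mathsf S$ and $\mathsf C\to\mathsf P$. Solving the linear system shows that the resolvent maps $\gamma_2=-\gamma_1$ to a vector of norm

$$\frac{2}{1+\mu_1+\mu_2/(1+\mu_3)}\le\min\Big\{2,\ \frac{2(1+2k_3)}{k_2}\Big\}.$$

Let $x_{\rm tot}=x_{\mathsf S}+x_{\mathsf C}+x_{\mathsf P}$. We have $v_2=k_2x_{\mathsf C}$, $v_3=k_3x_{\mathsf C}=\dot x_{\mathsf P}\le\Lambda x_{\rm tot}$ and $|v_1-v_2|=|\dot x_{\mathsf S}|\le\Lambda x_{\rm tot}$. Hence $\beta=(2+6\Lambda)x_{\rm tot}$ satisfies (7.1). Under the hypotheses of Proposition 7.2, and for $h$ as in Theorem 5.1, the error is therefore at most $C(r,\Lambda)\,x_{\rm tot}(h^r+\delta_0)$, whatever the values of $k_1,k_2,k_3$.

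## 8 Conclusion and Future Work

Under Assumptions 1–3, the Jacobians along a computed trajectory determine the sensitivity matrix to worst-case accuracy $\min\{n_x,\log(1/h)\}(h^r+\delta)$, relative to the scale $\beta$. Algorithm 1 attains this accuracy on every sufficiently fine grid. Compared with the main theorem of [6], the order is arbitrary, the step ratios are unrestricted, and the constant is uniform in the stiffness for the classes of Section 7.

The analysis assumes that the matrix exponentials are evaluated exactly, and our estimate of the constant grows quickly with $M$. We have not carried out numerical experiments and make no claim about running times. Natural next steps are such experiments, an analysis of rounding errors, and an automatic choice of the windows in Remark 1.
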